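# OPTIMAL QUERY SAVINGS FROM REGION SELECTION IN BLACK-BOX ATTACKS WITH OBLIVIOUS SEARCH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box attacks with automatic region selection estimate a gradient along random directions and then keep a few groups of pixels. The directions are *oblivious*: they never depend on earlier answers. We ask how many queries such an attack can save if the perturbation set, the search distribution and the selection rule may all be redesigned. For affine losses in dimension $d$, we show that the least cost of obtaining a fraction $\alpha$ of the optimal decrease is

$$d\cdot\exp\Big(-2\sqrt{\ln d\,\ln(1/\alpha)}\Big),$$

up to factors polynomial in $\ln d$ and $1/\alpha$. The lower bound holds for every perturbation set, with exact answers and unlimited computation, even if the attacker tests many candidates and keeps the best. We prove it by repeatedly running the attack on a noisy copy of what its previous run has learned. The upper bound is attained by a set built from $\ell_0^{\mathcal G}$ and $\ell_\infty$ constraints, in which the amplitude may grow as the number of selected regions falls. Some such trade-off is necessary: with one sparsity level and one amplitude, no collection of groups, overlapping or not, saves more than a polylogarithmic factor at fixed $\alpha$.

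## 1 INTRODUCTION

A black-box attacker sees only the scores of a classifier and pays for each evaluation. A standard approach estimates the gradient of the loss by natural evolution strategies (NES) and projects onto the set of allowed perturbations. It has been used for global attacks (Ilyas et al., 2018), and a similar scheme gives pixel-wise sparse attacks (de Vazelhes et al., 2022).

The paper *Query Efficient Black-Box Adversarial Attack with Automatic Region Selection*, which we cite as FTAS after its algorithm, extends this approach to region-wise attacks. Its perturbations have amplitude at most $\varepsilon$ and are supported on $k$ groups from a collection $\mathcal G$. The groups enter only through the projection, while the search directions remain Gaussian on the whole image. The experiments vary $k$, $\varepsilon$ and the grouping, and the authors propose to explore other groupings in future work.

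This design raises a question. *How many queries can the choice of regions save, if the search directions do not follow the regions being chosen?* The attacker needs only one good perturbation, which may have very few nonzero entries, so dimension counting gives no answer. The answers are exact, so lower bounds for noisy observations (Maiti et al., 2026) do not apply. Sketching lower bounds concern the estimation of norms, and the nearly linear ones treat particular families (Andoni et al., 2013; Li & Woodruff, 2016; Błasiok et al., 2017). We know of no previous nearly linear bound for this problem that covers all perturbation sets.

We answer the question for affine losses. Write

$$\Psi_\alpha(d):=d\exp\Big(-2\sqrt{\ln d\,\ln(1/\alpha)}\Big).$$

Theorem 1 shows that every perturbation set requires about $\Psi_\alpha(d)$ queries, which is $d^{1-o(1)}$ for fixed $\alpha$. Theorem 2 gives a region-wise attack that meets this bound, including the constant $2$ in the exponent. Theorem 3 shows that the single pair of constraints in FTAS requires $d/\operatorname{polylog}d$ queries for every grouping. The largest possible saving therefore exceeds every power of $\ln d$, but is smaller than every positive power of $d$.

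## 2 ADVERSARIAL ATTACK WITH OBLIVIOUS SEARCH DIRECTIONS

This section defines the perturbation sets and the class of attacks that we study. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 THREAT MODELS

A *threat model* is a compact set $K\subset\mathbb R^d$ that contains $0$ and spans $\mathbb R^d$. It need not be convex or symmetric. We consider affine losses

$$f(x_0+\delta)=f(x_0)-\langle g,\delta\rangle$$

with unknown $g\in\mathbb R^d$. The largest possible decrease is $h(g):=\max_{\delta\in K}\langle g,\delta\rangle$.

Let $\mathcal G$ be a collection of subsets covering $[d]$, and let $\|\delta\|_0^{\mathcal G}$ be the least number of groups that cover the support of $\delta$. Set

$$K(k,\varepsilon):=\{\delta:\|\delta\|_0^{\mathcal G}\le k,\ \|\delta\|_\infty\le\varepsilon\}.$$

The threat model of FTAS at an image $x_0\in[0,1]^d$ is

$$\{\delta\in K(k,\varepsilon):0\le x_0+\delta\le1\}.\tag{1}$$

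We call the pair $(k,\varepsilon)$ a *budget*.

### 2.2 OBJECTIVE AND QUERY COST

**Definition 1.** *An oblivious $(q,N)$-attack draws a random seed $\omega$ and a matrix $A=A(\omega)\in\mathbb R^{q\times d}$. From $(\omega,Ag)$ it computes candidates $\delta_1,\dots,\delta_N\in K$ by any measurable rule. It has ratio $\alpha$ if*

$$\mathbb E\max_{i\le N}\langle g,\delta_i\rangle\ge\alpha\,h(g)\qquad\text{for every }g\in\mathbb R^d.\tag{2}$$

*We denote by $Q_\alpha(K)$ the least value of $q+N$ over such attacks.*

Each row of $A$ costs one finite difference and each candidate costs one test. Reading all of $g$ shows that $Q_\alpha(K)\le d+1$.

FTAS is an oblivious attack. On an affine loss, its central difference along $\tau$ equals $-\langle g,\tau\rangle$ at every iterate. Its iterates are the candidates, and its stopping test only decides which of them is returned. Definition 1 also allows momentum, low-frequency directions, random masks and exact projection onto overlapping groups.

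## 3 PROPOSED METHOD

We now construct a threat model and an attack of nearly minimal cost. We first choose the budgets, then describe the gradient estimates and the selection rule, and finally state the algorithm. In this section, $\mathcal G$ is a partition of $[d]$ into $M$ groups of size $s$.

### 3.1 A LADDER OF BUDGETS

Put $L=\ln M$, $\xi=L^{-1/2}$ and $\beta=\alpha/(1-6\xi)$. Let $J$ be the largest integer with $M\beta^{J(J+1)}\ge L$. For $0\le j\le J+1$, define

$$\mu_j=M\beta^{j(2J+1-j)},\qquad k_j=\lceil\mu_j\rceil,\qquad\varepsilon_j=\beta^j/k_j.$$

Our threat model is

$$K^\star=\bigcup_{j=0}^{J}K(k_j,\varepsilon_j).$$

Each step down the ladder uses fewer regions and multiplies the total allowance $k_j\varepsilon_j$ by $\beta$. Since $k_{J+1}=k_J$, the set $K^\star$ also contains $K(k_{J+1},\varepsilon_{J+1})$. A common rescaling of the amplitudes does not affect (2), so $K^\star$ can be made to fit around any image in $(0,1)^d$.

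### 3.2 MASKED NES AND SOLUTIONS TO EACH SUBPROBLEM

Suppose that the optimal perturbation uses budget $j$. The attack settles for budget $j+1$, so it only needs to find a fraction

$$p_j:=\mu_{j+1}/\mu_j=\beta^{2(J-j)}$$

of the optimal regions. It therefore searches inside a random mask of density $p_j$, which reduces the variance of NES.

Given a mask $U_j$ and an estimate $\hat g^j$, we maximize $\langle\hat g^j,\delta\rangle$ over

$$K_j:=\{\delta\in K(k_{j+1},\varepsilon_{j+1}):\operatorname{supp}\delta\subseteq U_j\}.$$

The solution keeps the $k_{j+1}$ groups of $U_j$ with largest $\|\hat g^j_G\|_1$, or all of them if there are fewer, and equals $\varepsilon_{j+1}\operatorname{sign}(\hat g^j)$ there. This is the large-step limit of the closed-form projection in FTAS.

### 3.3 ALGORITHM

The correct $j$ is unknown, so Algorithm 1 tries all levels and compares lower confidence bounds. With a sufficiently large absolute constant $C_0$, set

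$$H=\sqrt{\frac{3M}{\beta(1-\beta)}},\qquad\gamma=\frac{\xi}{5s\beta^JH},\qquad n=\lceil C_0\gamma^{-2}\ln d\rceil.$$

---

**Algorithm 1** Masked NES with budget selection

---

1. **for** $j=0,\dots,J$ **do**
2. &emsp;Form $U_j$ by keeping each group independently with probability $p_j$.
3. &emsp;Draw independent standard Gaussian vectors $\tau_1,\dots,\tau_n$ on $U_j$, and query $y_i=\langle g,\tau_i\rangle$.
4. &emsp;Set $\hat g^j=\frac1n\sum_iy_i\tau_i$ and $\hat r_j=(\frac1n\sum_iy_i^2)^{1/2}$.
5. &emsp;Choose $\delta^j\in\arg\max_{\delta\in K_j}\langle\hat g^j,\delta\rangle$.
6. &emsp;Set $c_j=\langle\hat g^j,\delta^j\rangle-2\gamma s\beta^{j+1}\hat r_j$.
7. **end for**
8. **return** the $\delta^j$ with the largest $c_j$.

---

All $q=(J+1)n$ directions can be drawn in advance, and $N=1$.

## 4 THEORETICAL PERFORMANCE BOUNDS

Fix $\alpha_0\in(0,1)$. The positive constants $c$ and $C$ below depend only on $\alpha_0$.

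**Theorem 1.** *For every $d\ge2$, every threat model $K\subset\mathbb R^d$ and every $0<\alpha\le\alpha_0$,*

$$Q_\alpha(K)\ge\frac{c\,\alpha^8}{\ln d}\,\Psi_\alpha(d).$$

**Theorem 2.** *Let $M\ge C$ and $M^{-1/50}\le\alpha\le\alpha_0$. Then Algorithm 1 has ratio $\alpha$ on $K^\star$, and its cost is at most*

$$C\,s^2\alpha^{-6}(\ln d)^{5/2}\,\Psi_\alpha(d).$$

Taking $s=1$ answers our question. Any fixed window size works equally well when it divides $d$.

**Corollary 1.** *For $d\ge C$ and $d^{-1/50}\le\alpha\le\alpha_0$,*

$$\frac{c\,\alpha^8}{\ln d}\ \le\ \frac{\min_KQ_\alpha(K)}{d\exp\big(-2\sqrt{\ln d\,\ln(1/\alpha)}\big)}\ \le\ \frac{C(\ln d)^{5/2}}{\alpha^6}.$$

Changing the groups alone cannot produce this saving.

**Theorem 3.** *Let $d\ge2$, and let $K$ be the set (1) for any covering collection $\mathcal G$, any $k\ge1$, any $0<\varepsilon\le1$ and any $x_0\in[0,1]^d$. Then $Q_\alpha(K)\ge c\,\alpha^8d/\ln^4d$ for $0<\alpha\le\alpha_0$.*

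**Remark 1.** The lower bounds also cover attacks that succeed only with probability $p$. If such an attack achieves $\alpha h(g)$ on success, adding the candidate $0$ gives ratio $p\alpha$. In particular, for *every* norm on $\mathbb R^d$, a linear sketch that returns a constant-factor norming functional of its input with constant probability has $d^{1-o(1)}$ rows.

Theorems 1 and 3 are proved in Appendix B, and Theorem 2 in Appendix C.

## 5 COMPARISON

### 5.1 BASELINE METHOD

For isotropic Gaussian directions and $N=1$, a standard argument shows that the threat model cannot help. Let $q<d$, let $g$ be standard Gaussian, and let $P$ project onto the row space of $A$. The posterior mean of $g$ is $Pg$, so (2) gives $\alpha\,\mathbb Eh(g)\le\mathbb Eh(Pg)$. Both $g$ and $Pg$ are rotation invariant. Hence

$$\alpha\le\frac{\mathbb E\|Pg\|}{\mathbb E\|g\|}\le\frac{\sqrt q}{\sqrt{2d/\pi}},\qquad\text{that is,}\qquad q\ge\frac2\pi\alpha^2d.$$

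### 5.2 RESULT AND ANALYSIS

Table 1: Cost of a fixed ratio $\alpha$.

| Threat model | Search directions | Cost |
|---|---|---|
| Any | Isotropic Gaussian, $N=1$ | $\Theta(d)$ |
| One budget, any groups | Any oblivious | $\Omega(d/\ln^4d)$ |
| Any | Any oblivious | $\Omega(\Psi_\alpha(d)/\ln d)$ |
| Ladder of budgets, fixed $s$ | Masked Gaussian | $O(\Psi_\alpha(d)\ln^{5/2}d)$ |

The first two rows show that both the masks and the ladder are needed. The gap becomes polynomial when $\alpha=d^{-\kappa}$ for a small fixed $\kappa>0$. Gaussian NES then needs $\Omega(d^{1-2\kappa})$ queries on every threat model, whereas the optimal cost is $d^{1-2\sqrt\kappa+O(\kappa)}$.

These are asymptotic worst-case statements for affine losses. We report no experiments and make no claim about speedups on trained networks, whose gradients may have additional structure.

## 6 CONCLUSION

We determined how many queries the design of a threat model can save when the search directions are oblivious. The saving is $\exp(2\sqrt{\ln d\,\ln(1/\alpha)})$, up to factors polynomial in $\ln d$ and $1/\alpha$, and it is attained by selecting the number of regions together with their positions. A polynomial saving at a constant ratio must use either prior knowledge of the gradient or queries that depend on earlier answers in a way that Definition 1 excludes. The exact powers of $\ln d$ and $\alpha$ remain open.

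## REFERENCES

FTAS. *Query efficient black-box adversarial attack with automatic region selection.* Manuscript.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. *ICALP*, 2013.

J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

F. Croce, M. Andriushchenko, N. D. Singh, N. Flammarion, and M. Hein. Sparse-RS: a versatile framework for query-efficient sparse black-box adversarial attacks. *AAAI*, 2022.

W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. *NeurIPS*, 2022.

A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *PNAS*, 36, 1950.

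T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 33, 1979.

A. Ilyas, L. Engstrom, A. Athalye, and J. Lin. Black-box adversarial attacks with limited queries and information. *ICML*, 2018.

P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.

Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

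R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

# APPENDIX

**Part A Related Work** compares our results with earlier ones and credits the tools we use.

**Part B Proof of the Lower Bounds** establishes Theorems 1 and 3.

**Part C Proof of the Upper Bound** establishes Theorem 2.

## A RELATED WORK

The closest result that covers arbitrary feasible sets is due to Maiti et al. (2026). They characterize non-adaptive best-arm identification in linear bandits, with unit Gaussian observation noise and additive error. Their lower bound uses a Gaussian prior matched to the design and relies on the noise in the observations. Our observations are exact and our guarantee is multiplicative. Lower bounds with exact values were recently obtained by Kerger (2026) and Zhang et al. (2026), but their hard instances are nonlinear convex functions. Croce et al. (2022) analyze a sparse attack on linear models. That attack is adaptive and lies outside Definition 1.

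In sketching, the usual goal is to estimate the value of a norm. Tight bounds are known for $\ell_p$ norms with $p>2$ (Andoni et al., 2013) and for the operator norm (Li & Woodruff, 2016). Błasiok et al. (2017) characterize the streaming complexity of symmetric norms, and Andoni et al. (2015) characterize the norms with constant-size sketches. Estimating the value can be very cheap, as it is for $\ell_2$. Theorem 1 shows that finding a point that approximately attains the value is never cheap.

Several of our tools are known. Treating a sketch of signal plus noise as a Gaussian channel follows Price & Woodruff (2011). Bounding a conditional mean by mutual information is as in Russo & Zou (2016). Lemma 1 is the classical $\ell$-position (Figiel & Tomczak-Jaegermann, 1979), and the greedy orthonormal system in B.3 is in the spirit of Dvoretzky & Rogers (1950). Subsampling at several rates to expose large coordinates is due to Indyk & Woodruff (2005), and search directions with random supports appear in de Vazelhes et al. (2022). To our knowledge, the iteration of Lemma 2 and the matching ladder of budgets are new.

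## B PROOF OF THE LOWER BOUNDS

### B.1 NOTATIONS AND DEFINITIONS

Fix a threat model $K$ and an oblivious $(q,N)$-attack of ratio $\alpha$.

- $Z$ is a standard Gaussian vector, and $W=\mathbb Eh(Z)$.
- $P=P(\omega)$ is the orthogonal projection onto the row space of $A$. The candidates are functions of $(\omega,Pg)$.
- $\bar P=\mathbb EP$, so $\operatorname{tr}\bar P\le q$.
- $I(\cdot\,;\cdot)$ is mutual information and $\mathrm{KL}$ is relative entropy, both in nats.

The function $h$ is nonnegative, convex and positively homogeneous. Since $h(Z)\ge\max\{0,\langle Z,\delta\rangle\}$ for $\delta\in K$, we have

$$\max_{\delta\in K}\|\delta\|\le\sqrt{2\pi}\,W.\tag{3}$$

For a fixed vector $x$, conditioning on $\omega$ gives

$$\mathrm{KL}\big(\operatorname{Law}(\omega,P(x+Z))\,\big\|\,\operatorname{Law}(\omega,PZ)\big)=\tfrac12\,x^\top\bar Px.\tag{4}$$

We also use the Donsker–Varadhan inequality

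$$\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^\phi.\tag{5}$$

### B.2 LEMMAS

For invertible $T$, replacing $K$ by $T^\top K$, $A$ by $AT$ and each candidate $\delta$ by $T^\top\delta$ preserves $q$, $N$ and $\alpha$.

**Lemma 1.** *After such a change of variables, every subspace $E$, with orthogonal projection $\Pi_E$, satisfies*

$$\mathbb Eh(\Pi_EZ)\ge\frac{\dim E}{d}\,W.$$

*Proof.* The function $T\mapsto\mathbb Eh(TZ)$ is continuous. As in (3), it is at least $\max_{\delta\in K}\|T^\top\delta\|/\sqrt{2\pi}$, which is a norm of $T$ because $K$ spans $\mathbb R^d$. It therefore attains a minimum on $\{\det T=1\}$. Change variables so that the identity is a minimizer. For $\lambda>0$, minimality, homogeneity and subadditivity give

$$(1+\lambda)^{\dim E/d}\,W\le\mathbb Eh(Z+\lambda\Pi_EZ)\le W+\lambda\,\mathbb Eh(\Pi_EZ).$$

Subtract $W$, divide by $\lambda$ and let $\lambda\to0$. $\square$

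The next lemma is the main step. It uses a cheap attack to shrink the Euclidean norm of a posterior mean while keeping about a fraction $\alpha$ of its value under $h$.

**Lemma 2.** *Let $X$ be standard Gaussian on a subspace $E$. Let $Y$ be any observation jointly distributed with $X$, and put $v=\mathbb E[X\mid Y]$. For every $t>0$ there is an observation $Y'$ such that $v'=\mathbb E[X\mid Y']$ satisfies*

$$\mathbb Eh(v')\ge\alpha\,\mathbb Eh(v)-W/t,\tag{6}$$

$$\mathbb E\|v'\|^2\le t^2\,\mathbb E[v^\top\bar Pv]+2\ln N.\tag{7}$$

*Proof.* Take $Z$, $\omega$ and $(X,Y)$ independent, and run the attack on $g=tv+Z$. Let $\iota$ be the first index of a best candidate. Put $\delta=\delta_\iota$ and $Y'=(\omega,Pg,\iota)$.

***First step.*** Jensen's inequality and (2) give

$$\alpha t\,\mathbb Eh(v)\le\alpha\,\mathbb Eh(g)\le\mathbb E\langle g,\delta\rangle\le t\,\mathbb E\langle v,\delta\rangle+W.$$

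The vector $\delta$ is a function of $(Y,Z,\omega)$, and $\mathbb E[X\mid Y,Z,\omega]=v$. It is also a function of $Y'$. Conditioning in these two ways yields

$$\mathbb E\langle v,\delta\rangle=\mathbb E\langle X,\delta\rangle=\mathbb E\langle v',\delta\rangle\le\mathbb Eh(v').$$

This proves (6).

***Second step.*** Let $\nu$ be a law on $E$ with mean $m$. Applying (5) with $\phi(x)=\langle m,x\rangle$ shows that $\|m\|^2\le2\,\mathrm{KL}(\nu\|\operatorname{Law}X)$. Take $\nu$ to be the conditional law of $X$ given $Y'$ and average. Then

$$\tfrac12\mathbb E\|v'\|^2\le I(X;Y')\le I\big(X;(\omega,Pg)\big)+\ln N\le I\big(v;(\omega,Pg)\big)+\ln N.$$

The second inequality holds because $\iota$ takes at most $N$ values. The third is data processing, since $(\omega,Pg)$ is independent of $X$ given $v$. Finally, mutual information is at most the mean relative entropy of the conditional laws with respect to any fixed law. Choosing $\operatorname{Law}(\omega,PZ)$ and using (4), we get $I(v;(\omega,Pg))\le\frac{t^2}2\mathbb E[v^\top\bar Pv]$. This proves (7). $\square$

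**Lemma 3.** *If $e_1,\dots,e_m$ are orthonormal and $h(e_i)\ge\rho>0$ for all $i$, then*

$$q+N\ge\frac{\alpha^4m\rho^2}{16\pi W^2}.$$

*Proof.* Put $t=2W/(\alpha\rho)$. Let $\mathbb E_i$ refer to a run on $te_i+Z$, and $\mathbb E_0$ to a run on $Z$. Define

$$S_i=\frac{\max_{b\le N}\langle\delta_b,e_i\rangle_+}{h(e_i)}\in[0,1].$$

By Jensen's inequality and (2), $\alpha t\,h(e_i)\le t\,h(e_i)\,\mathbb E_iS_i+W$. Hence $\mathbb E_iS_i\ge\alpha/2$. Using (4), (5) and the bound $e^x\le1+2x$ on $[0,1]$, we obtain

$$\frac{\alpha^2}4\le\mathbb E_iS_i^2\le\frac{t^2}2\,e_i^\top\bar Pe_i+2\,\mathbb E_0S_i^2.$$

Bessel's inequality and (3) give $\sum_iS_i^2\le\rho^{-2}\sum_b\|\delta_b\|^2\le2\pi NW^2/\rho^2$. Summing over $i$,

$$\frac{m\alpha^2}4\le\frac{2qW^2}{\alpha^2\rho^2}+\frac{4\pi NW^2}{\rho^2}\le\frac{4\pi(q+N)W^2}{\alpha^2\rho^2}.\qquad\square$$

### B.3 PROOF FOR ARBITRARY THREAT MODELS

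*Proof of Theorem 1.* Work in the coordinates of Lemma 1. In this proof, set

$$a=\ln(1/\alpha),\qquad J=\Big\lceil\sqrt{(\ln d)/a}\,\Big\rceil+1,\qquad\theta=\frac{4(q+N)}d.$$

Then

$$d\,\alpha^{J(J-1)}\le1,\qquad d\,\alpha^{2J}\ge\alpha^4\Psi_\alpha(d),\qquad J^2\le C\ln d.\tag{8}$$

If $\theta>\alpha^{2J}/(32J^2)$, the theorem follows from (8). We may therefore assume

$$\theta\le\alpha^{2J}/(32J^2).\tag{9}$$

In particular, $N\le d$.

***First step: choosing a subspace.*** Let $E_0$ be spanned by the eigenvectors of $\bar P$ with eigenvalue at most $\theta$. Since $\operatorname{tr}\bar P\le q$, we have $\dim E_0\ge3d/4$.

Put $m=\lceil d/4\rceil$. For $i=1,\dots,m$, choose $e_i$ to maximize $h$ among the unit vectors of $E_0$ orthogonal to $e_1,\dots,e_{i-1}$. Let

$$E=E_0\cap\{e_1,\dots,e_{m-1}\}^\perp,\qquad\rho=h(e_m).$$

Then $\dim E\ge d/2$ and $h(e_i)\ge\rho$ for all $i$. Also $\rho>0$, because $K$ spans $\mathbb R^d$. By construction,

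$$x^\top\bar Px\le\theta\|x\|^2\quad\text{and}\quad h(x)\le\rho\|x\|\qquad\text{for }x\in E,\tag{10}$$

and Lemma 3 gives

$$\rho^2\le16\pi\,\theta\,\alpha^{-4}W^2.\tag{11}$$

***Second step: iterating the attack.*** Let $X$ be standard Gaussian on $E$, and start from $Y_0=v_0=X$. For $j=1,\dots,J$, apply Lemma 2 to $Y_{j-1}$ with

$$t_j=4J\alpha^{-j}.$$

This produces $Y_j$ and $v_j=\mathbb E[X\mid Y_j]\in E$.

By Lemma 1, $\mathbb Eh(v_0)\ge W/2$. By (6), the quantity $\alpha^{-j}\mathbb Eh(v_j)$ decreases by at most $W/(4J)$ at each step. Thus

$$\mathbb Eh(v_J)\ge\alpha^JW/4.\tag{12}$$

By (9), $\theta t_j^2\le\frac12\alpha^{2(J-j)}$. Hence (7) and (10) give

$$\mathbb E\|v_j\|^2\le\tfrac12\alpha^{2(J-j)}\,\mathbb E\|v_{j-1}\|^2+2\ln N.$$

Starting from $\mathbb E\|v_0\|^2\le d$ and using (8), we find

$$\mathbb E\|v_J\|^2\le d\,\alpha^{J(J-1)}+4\ln N\le1+4\ln d.\tag{13}$$

***Conclusion.*** Combining (10)–(13),

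$$\frac{\alpha^{2J}W^2}{16}\le\big(\mathbb Eh(v_J)\big)^2\le\rho^2\,\mathbb E\|v_J\|^2\le16\pi\,\theta\,\alpha^{-4}W^2(1+4\ln d).$$

Since $W>0$, this gives

$$q+N=\frac{\theta d}4\ge\frac{d\,\alpha^{2J+4}}{1024\pi(1+4\ln d)}.$$

The theorem now follows from (8). $\square$

### B.4 PROOF FOR A SINGLE BUDGET

*Proof of Theorem 3.* Put $\Lambda=\ln(2d)$. We may assume $N\le d$. Divide $K$ by $\varepsilon$. Coordinate $i$ then ranges over an interval $[l_i,u_i]\subseteq[-1,1]$ that contains $0$ and has length at least $1$.

***First step: finding one scale.*** Call a set *admissible* if at most $k$ groups cover it. Partition $[d]$ by repeatedly removing a largest admissible subset of the remaining coordinates. Sort the pieces into dyadic size classes. For some $r$, the pieces with size in $[r,2r)$ have a union $V$ with

$$|V|\ge d/\log_2(2d).$$

Every admissible set meets $V$ in fewer than $2r$ coordinates. Indeed, the intersection is admissible and was still available when the first piece of $V$ was chosen.

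Restrict the problem to $g\in\mathbb R^V$, projecting $K$ and the candidates onto $\mathbb R^V$. From now on, $h$, $W$ and $\bar P$ refer to this restricted problem. Each feasible vector has fewer than $2r$ nonzero entries, so

$$h(x)\le\sqrt{2r}\,\|x\|,\qquad W\le2r\,\mathbb E\|Z\|_\infty\le2r\sqrt{2\Lambda}.$$

***Second step: small pieces.*** Suppose $r\le64\pi\Lambda/\alpha^2$. Each coordinate vector can be signed so that its value under $h$ is at least $1/2$. Lemma 3 then gives

$$q+N\ge\frac{\alpha^4|V|}{512\pi r^2\Lambda}\ge\frac{c\,\alpha^8d}{\Lambda^4}.$$

***Third step: large pieces.*** Suppose $r>64\pi\Lambda/\alpha^2$. For a piece $B\subseteq V$, let $X$ be standard Gaussian on $\mathbb R^B$. Since $B$ is admissible,

$$\mathbb Eh(X)=\sum_{i\in B}\frac{u_i-l_i}{\sqrt{2\pi}}\ge\frac r{\sqrt{2\pi}}.$$

Apply Lemma 2 with $Y=X$ and $t=8\sqrt{\pi\Lambda}/\alpha$. By (6), $\mathbb Eh(v')\ge\alpha r/(2\sqrt{2\pi})$, and therefore $\mathbb E\|v'\|^2\ge\alpha^2r/(16\pi)$. By (7),

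$$t^2\sum_{i\in B}\bar P_{ii}\ge\frac{\alpha^2r}{16\pi}-2\Lambda\ge\frac{\alpha^2r}{32\pi}\ge\frac{\alpha^2|B|}{64\pi}.$$

Summing over the pieces gives $t^2q\ge\alpha^2|V|/(64\pi)$. Hence $q\ge c\,\alpha^4d/\Lambda^2$, which is stronger than required. $\square$

## C PROOF OF THE UPPER BOUND

### C.1 NOTATIONS AND DEFINITIONS

We return to the parameters of Section 3, with $K=K^\star$. If $M$ is sufficiently large in terms of $\alpha_0$, then

$$6\xi\le\tfrac12,\qquad\alpha\le\beta\le\tfrac{1+\alpha_0}2,\qquad6\le J\le C\sqrt L,\qquad\mu_j\ge L,\qquad\gamma\le\tfrac12.$$

Here $J\ge6$ follows from $M\beta^{42}\ge M^{8/50}\ge L$, and $\gamma\le1/2$ follows from $M\beta^{2J}\ge1$.

The case $g=0$ is trivial. The output is invariant under positive scaling of $g$, so we assume $h(g)=1$. Order the groups so that the numbers $x_i=\|g_{G_i}\|_1$ are nonincreasing. Then

$$\sum_{i\le k_j}x_i\le k_j\beta^{-j}\qquad(0\le j\le J),\tag{14}$$

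with equality for at least one $j$. Put

$$r_j=\|g_{U_j}\|,\qquad V_j=\max_{\delta\in K_j}\langle g,\delta\rangle\le1.$$

### C.2 LEMMAS

**Lemma 4.** $\|g\|\le H$.

*Proof.* Let $j<J$. For $k_{j+1}<i\le k_j$, inequality (14) gives $x_i\le\beta^{-(j+1)}$, and these $x_i$ sum to at most $k_j\beta^{-j}$. Since $k_0=M$,

$$\|g\|^2\le\sum_ix_i^2\le\sum_{j<J}k_j\beta^{-2j-1}+k_J^2\beta^{-2J}.$$

Because $k_j\le2\mu_j$, the sum over $j$ is at most

$$\frac{2M}\beta\sum_{j<J}\beta^{j(2J-1-j)}\le\frac{2M}{\beta(1-\beta)}.$$

The maximality of $J$ gives $\mu_J<L\beta^{-2(J+1)}$. Moreover, $\beta^{-J(J+1)}\le M$, and $6J+4\le\frac{20}{21}J(J+1)$ for $J\ge6$. For large $M$, it follows that

$$k_J^2\beta^{-2J}\le4L^2\beta^{-(6J+4)}\le4L^2M^{20/21}\le M.$$

Adding the two bounds proves the lemma. $\square$

**Lemma 5.** *If equality holds in (14) at level $j$, then $\mathbb EV_j\ge(1-3\xi)\beta$.*

*Proof.* Write $\mu=\mu_{j+1}$ and $k'=k_{j+1}$. Among the groups $G_1,\dots,G_{k_j}$ that lie in $U_j$, select $k'$ uniformly at random, or all of them if there are fewer. Put $\varepsilon_{j+1}\operatorname{sign}(g)$ on the selected groups. This vector belongs to $K_j$.

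Each of the $k_j$ groups is selected with probability

$$p_j\,\mathbb E\min\Big\{1,\frac{k'}{1+D}\Big\},\qquad D\sim\operatorname{Bin}(k_j-1,p_j).$$

We have $\operatorname{Var}D\le\mathbb ED\le\mu\le k'$ and $\mu\ge\xi^{-2}$. Hence

$$\mathbb E\min\Big\{1,\frac{k'}{1+D}\Big\}\ge1-\frac{\mathbb E(1+D-k')_+}{k'}\ge1-\frac{1+\sqrt\mu}\mu\ge1-2\xi.$$

Therefore

$$\mathbb EV_j\ge(1-2\xi)\,p_j\,\frac{\beta^{j+1}}{k'}\,k_j\beta^{-j}\ge(1-2\xi)\,\beta\,\frac\mu{\mu+1}\ge(1-3\xi)\beta.\qquad\square$$

**Lemma 6.** *With probability at least $1-\xi\beta$, every $j\le J$ satisfies*

$$\|\hat g^j-g_{U_j}\|_\infty\le\gamma r_j\qquad\text{and}\qquad r_j/2\le\hat r_j\le2r_j.$$

*Proof.* We use the following form of Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8). Consider a product of two centered, possibly dependent, Gaussian variables with standard deviations $\sigma_1$ and $\sigma_2$. For $0<\gamma\le1$, the average of $n$ independent copies differs from its mean by more than $\gamma\sigma_1\sigma_2$ with probability at most $2e^{-c_0n\gamma^2}$, where $c_0>0$ is absolute.

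Condition on the masks, and apply this bound to each coordinate of $\hat g^j$ and to $\hat r_j^2$. With $C_0=4/c_0$, the total failure probability is at most $2(J+1)(d+1)d^{-4}$. For large $M$, this is at most $1/d\le\xi\beta$. $\square$

### C.3 PROOF OF THEOREM 2

***First step: the ratio.*** Let $\mathcal E$ be the event of Lemma 6, and put $\Delta_j=\gamma s\beta^{j+1}r_j$. Every $\delta\in K_j$ has $\|\delta\|_1\le s\beta^{j+1}$. On $\mathcal E$, it follows that $|\langle\hat g^j-g,\delta\rangle|\le\Delta_j$, and the penalty in Line 6 lies in $[\Delta_j,4\Delta_j]$. Thus, on $\mathcal E$,

$$\langle g,\delta^j\rangle\ge c_j\ge V_j-5\Delta_j\qquad\text{for all }j.$$

Let $\delta$ be the output, and fix a level $j$ with equality in (14). Since $K^\star$ is symmetric, $\langle g,\delta\rangle\ge-1$ always holds. Consequently,

$$\langle g,\delta\rangle\ge V_j-5\Delta_j-2\cdot\mathbf 1_{\mathcal E^c}.$$

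By Lemma 4, $\mathbb Er_j\le\sqrt{p_j}\,\|g\|\le\beta^{J-j}H$. The choice of $\gamma$ then gives $5\,\mathbb E\Delta_j\le\xi\beta$. With Lemmas 5 and 6, we conclude that

$$\mathbb E\langle g,\delta\rangle\ge(1-3\xi)\beta-\xi\beta-2\xi\beta=\alpha.$$

***Second step: the cost.*** From the definitions of $n$, $\gamma$ and $H$,

$$q+1=(J+1)n+1\le C\,s\,d\,(\ln d)^{5/2}\beta^{2J-1}.\tag{15}$$

Put $a=\ln(1/\alpha)$ and $b=\ln(1/\beta)$, so that $0\le a-b\le12\xi$. The maximality of $J$ gives $(J+2)^2b>L-\ln L$. We use $\sqrt{(1-x)(1-y)}\ge1-x-y$ for $x,y\in[0,1]$, together with $\ln L\le\sqrt L$, to obtain

$$(J+2)\,b\ge\sqrt{b(L-\ln L)}\ge\sqrt{aL}-\frac{12}{\sqrt a}-\sqrt a.$$

Since $2\sqrt a\le1+a$ and $a\ge\ln(1/\alpha_0)$,

$$\beta^{2J-1}=\beta^{-5}e^{-2(J+2)b}\le C\alpha^{-6}e^{-2\sqrt{aL}}.$$

Finally, $\ln d=L+\ln s$ and $a\le L/50$, so

$$2\sqrt{a\ln d}-2\sqrt{aL}\le\sqrt{a/L}\,\ln s\le\ln s.$$

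Substituting these bounds into (15) gives $q+1\le C\,s^2\alpha^{-6}(\ln d)^{5/2}\,\Psi_\alpha(d)$. $\square$
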